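# A SHORT PROOF OF LE CAM'S THEOREM ON THE SPEED OF CONVERGENCE OF POSTERIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**I. Introduction.** Suppose that $n$ independent observations are drawn from a member of a family $\{p_\theta;\theta\in\Theta\}$, $\Theta\subset R^k$, and that the prior on $\Theta$ has a continuous positive density. Suppose also that the family is Lipschitz in Hellinger distance near an interior point $\theta_0$, and that $\theta_0$ has a uniformly consistent test against the complement $C$ of one of its neighborhoods. Theorem 1 of Le Cam [1], which refines a result of Schwartz [2], then provides constants $K$ and $\gamma<1$ such that the posterior mass of $C$ reaches $\gamma^n$ with probability at most $K\gamma^n$, uniformly for true values near $\theta_0$.

The proof in [1] bounds the Hellinger transform of a mixture of product measures, and bounds the denominator of Bayes' formula from below. The shortest route known to us in the later literature goes through what is now called Le Cam's inequality (Kleijn [3], Section 2.3; see also Birgé [4]). One averages the sampling distributions over a small ball and proves concentration under that mixture. One then returns to the true distribution at the price of a total variation error, and chooses the radii to balance this error against the prior mass of the ball.

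In this paper all of these steps are replaced by a single observation. The square root of the probability of an event is a Lipschitz function of the parameter, and a Lipschitz function with a small mean square is small at each point. It is therefore enough to bound the bad event under the marginal distribution of the observations, where the definition of conditional probability does the work. No likelihood ratio, local mixture or approximation error appears. As in the earlier proofs, we need tests with exponentially small errors, and a majority vote supplies them. The argument proves the theorem under its original assumptions and gives a smaller $\gamma$.

The lemmas of Section II and the remark about Lipschitz functions are folklore. The idea of carrying statements from a marginal distribution to the true one belongs to Le Cam's work, to Barron's "merging" [5] and to Kleijn's "remote contiguity" [3], which is the closest antecedent. Our contribution is the multiplicative form of this passage, Proposition 1, and the proof that results from it.

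Section II proves the two lemmas. Section III gives the inequality on posterior probabilities. Section IV deduces Le Cam's theorem and shows that the exponent relating $\gamma$ to the errors of the tests cannot be improved under his assumptions. It also treats the shrinking neighborhoods of his Theorem 2, with a necessary correction to that statement.

**II. The Hellinger distance and repeated tests.** Write $Pg=\int g\,dP$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A test is a measurable function with values in $[0,1]$. Its value is the probability of *accepting* the hypothesis.

**Lemma 1.** *For probability measures $P,Q$ and any measurable $g$ with $0\le g\le1$,*
$$|\sqrt{Pg}-\sqrt{Qg}|\le H(P,Q),\qquad H(P^n,Q^n)\le\sqrt n\,H(P,Q).$$

*Proof.* The first inequality is the triangle inequality in $L_2$ for $\sqrt{g\,dP}$ and $\sqrt{g\,dQ}$. For the second, the affinity $\int\sqrt{dP\,dQ}=1-H^2(P,Q)/2$ is multiplicative, and $1-(1-y)^n\le ny$ for $y\in[0,1]$. ∎

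**Lemma 2.** *Let $\varphi$ be a test based on $m$ observations and put $\rho=2^{-1/(2m)}$. There are tests $\varphi_n$ based on $n$ observations such that, for every probability measure $p$ and every $n$,*
$$p^m\varphi\le\tfrac18\ \Rightarrow\ p^n\varphi_n\le\sqrt2\,\rho^n,\qquad p^m(1-\varphi)\le\tfrac18\ \Rightarrow\ p^n(1-\varphi_n)\le\sqrt2\,\rho^n.$$

*Proof.* Carry out $\varphi$ independently on $N=\lfloor n/m\rfloor$ disjoint blocks of observations. Let $\varphi_n$ be the probability, given the observations, that at least half of the blocks accept. In either case a wrong decision requires that some set of at least $N/2$ blocks be all wrong. There are at most $2^N$ such sets, so the probability is at most $2^N8^{-N/2}=2^{-N/2}\le\sqrt2\,\rho^n$. ∎

**III. An inequality on posterior probabilities.** Let $\mu$ be a probability measure on a Borel set $\Theta\subset R^k$. Let $P_t$, $t\in\Theta$, be probability measures on a measurable space, with $P_t(A)$ measurable in $t$ for every event $A$. Denote by $M=\int P_t\,\mu(dt)$ the marginal distribution of the observation $x$, and by $F_x$ any version of the posterior distribution. By definition, for every Borel set $C$ and every test $\varphi$,
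$$\int\varphi(x)F_x(C)\,M(dx)=\int_C P_t\varphi\,\mu(dt).\tag{1}$$

**Proposition 1.** *Let $\tau,c>0$. Suppose that the closed ball of center $\theta$ and radius $1/(2\tau)$ lies in $\Theta$, that $H(P_t,P_\theta)\le\tau|t-\theta|$ on this ball, and that $\mu\{t:|t-\theta|\le\delta\}\ge c\,\delta^k$ for $0\le\delta\le1/(2\tau)$. Put $L=4(2\tau)^k/c$. Then every measurable $g$ with $0\le g\le1$ satisfies*
$$(P_\theta g)^{1+k/2}\le L\,Mg.$$

*Proof.* Let $u=\sqrt{P_\theta g}\le1$. By Lemma 1, $\sqrt{P_tg}\ge u/2$ whenever $|t-\theta|\le u/(2\tau)$. Hence
$$Mg=\int P_tg\,\mu(dt)\ge\frac{u^2}{4}\,c\Big(\frac{u}{2\tau}\Big)^k=\frac{u^{k+2}}{L}.\qquad∎$$

**Corollary.** *Under these assumptions, for every Borel set $C$, every test $\varphi$ and every $\varepsilon>0$,*
$$P_\theta\{F_x(C)\ge\varepsilon\}\le P_\theta(1-\varphi)+\Big[\frac L\varepsilon\int_C P_t\varphi\,\mu(dt)\Big]^{2/(k+2)}.\tag{2}$$

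*Proof.* Put $g=\varphi\,1\{F_x(C)\ge\varepsilon\}$. The left side is at most $P_\theta(1-\varphi)+P_\theta g$. Since $\varepsilon g\le\varphi F_x(C)$, identity (1) gives $\varepsilon Mg\le\int_CP_t\varphi\,\mu(dt)$. Apply Proposition 1. ∎

**IV. Application to independent observations.** Let $p_t$, $t\in\Theta$, be probability measures on $(\mathcal X,\mathcal A)$, with $p_t(A)$ measurable in $t$. Put $P_{t,n}=p_t^n$ and $h(s,t)=H(p_s,p_t)$, and let $F_{x,n}$ be the posterior distribution after $n$ observations. The assumptions of [1] are the following.

(A1) *$\theta_0$ lies in the interior of $\Theta$.*

(A2) *$\mu$ has a Lebesgue density which is continuous and strictly positive on $\Theta$.*

(A3) *For some $\varepsilon_0>0$ and $\sigma_0<\infty$, every $\theta$ with $|\theta-\theta_0|\le\varepsilon_0$ satisfies*
$$\limsup_{t\to0}\frac{h(\theta+t,\theta)}{|t|}\le\sigma_0.$$

(In [1] the numerator is misprinted as $h(\theta+t,t)$.)

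**Theorem 1** (Le Cam). *Assume* (A1), (A2) *and* (A3). *Let $C$ be the complement of a Borel neighborhood $W$ of $\theta_0$, and suppose that $\theta_0$ has a uniformly consistent test against $C$. Then there exist a neighborhood $W_1$ of $\theta_0$ and constants $K$ and $\gamma\in(0,1)$ such that*
$$P_{\theta,n}\{F_{x,n}(C)\ge\gamma^n\}\le K\gamma^n\quad\text{for all }\theta\in W_1\text{ and all }n.\tag{3}$$

*Proof.* Take $\sigma>\max(\sigma_0,1/\varepsilon_0)$ so large that the closed ball $B$ of center $\theta_0$ and radius $1/\sigma$ lies in $\Theta$. Then $h(s,t)\le\sigma|s-t|$ on $B$, by the usual bisection argument. Indeed, if the endpoints of a segment violate this bound, so do those of one of its halves. The resulting nested segments $[s_j,t_j]$ shrink to a point $z$. By (A3) at $z$, for large $j$ we have $h(s_j,t_j)\le h(s_j,z)+h(z,t_j)\le\sigma|s_j-t_j|$, a contradiction.

The prior density is bounded away from zero on $B$. By Lemma 1, the family $\{P_{t,n}\}$ therefore satisfies the assumptions of Proposition 1 at every $\theta$ with $|\theta-\theta_0|\le1/(2\sigma)$, with $\tau=\sigma\sqrt n$ and with $c$ independent of $\theta$ and $n$.

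Choose $m$ and a test $\varphi$ with $P_{\theta_0,m}(1-\varphi)\le1/16$ and $P_{t,m}\varphi\le1/8$ for all $t\in C$. Let $W_1$ be the ball of center $\theta_0$ and radius $1/(10\sigma\sqrt m)$. For $\theta\in W_1$, Lemma 1 gives $P_{\theta,m}(1-\varphi)\le(\frac14+\frac1{10})^2<\frac18$. Inserting the tests of Lemma 2 in (2), we get
$$P_{\theta,n}\{F_{x,n}(C)\ge\gamma^n\}\le\sqrt2\,\rho^n+K_1\big[n^{k/2}(\rho/\gamma)^n\big]^{2/(k+2)},$$
with $K_1$ independent of $\theta\in W_1$ and of $n$. Take any $\gamma$ such that
$$\rho^{2/(k+4)}<\gamma<1.\tag{4}$$
Then $\rho<\gamma$ and $(\rho/\gamma)^{2/(k+2)}<\gamma$, and (3) follows. ∎

This completes the proof of the main theorem. The rest of the section consists of complements.

*Remark 1.* The numbers $m$ and $\rho=2^{-1/(2m)}$ are the same as in [1], where the proof ends with the requirement $\gamma>\rho^{1/(8k+4)}$. Condition (4) is weaker. Moreover, the particular value of $\rho$ played no role. Under (A1)–(A3), suppose that for some $\rho\in(0,1)$ there are tests with errors $O(\rho^n)$, uniformly on $C$ and on a neighborhood of $\theta_0$. Then (3) holds on some neighborhood of $\theta_0$ for every $\gamma$ satisfying (4).

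*Remark 2.* In the last assertion the exponent $2/(k+4)$ cannot be increased. Fix $b\in(0,1)$ and put $\rho=b^{k+4}$. Let $W$ be the closed unit ball about $\theta_0=0$, let $C$ be a disjoint translate of $W$, and let $\mu$ be uniform on $\Theta=W\cup C$. For a unit vector $e$ and $j\ge1$, the balls with centers $\theta_j=b^je/2$ and radii $\delta_j=(1-b)b^j/4$ are disjoint and lie in $W$. On $\mathcal X=\{0,1,2,\dots\}$ define, for $j\ge1$,
$$p_t(j)=(\delta_j-|t-\theta_j|)_+^2\quad(t\in W),\qquad p_t(j)=\frac{1-\rho}{j(j+1)}\quad(t\in C),$$
and give the remaining mass to $0$. On $W$ the vector $(\sqrt{p_t(j)})_{j\ge1}$ is Lipschitz in $\ell_2$ and has norm at most $1/4$. Hence $\sqrt{p_t(0)}$ is Lipschitz as well, and (A1)–(A3) hold.

Consider the test which accepts when no observation lies in $\{1,\dots,J-1\}$. Its error is zero near $\theta_0$ and $[\rho+(1-\rho)/J]^n$ on $C$. Thus the tests of Remark 1 exist with a base as close to $\rho$ as we wish.

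Now consider the samples in which one observation equals $n$ and the others equal $0$. Under $P_{\theta_n,n}$ their total probability is $n\delta_n^2(1-\delta_n^2)^{n-1}$, which exceeds $\delta_n^2$ for large $n$. For each of them the posterior odds of $C$ against $W$ are at least
$$\frac{\rho^{n-1}(1-\rho)}{n(n+1)\,\delta_n^{k+2}}\ge\frac{(1-\rho)\,b^{2n}}{n(n+1)}.$$
Since $\theta_n\to\theta_0$, inequality (3) fails on every neighborhood of $\theta_0$ when $\gamma<b^2=\rho^{2/(k+4)}$.

Inequality (2) also handles shrinking neighborhoods. Let $W\subset\Theta$ be open in $R^k$, fix $\theta\in W$, and consider the two further assumptions of [1].

(A4) *The measures $p_t$, $t\in W$, have the same null sets.*

(A5) *The function $R_t=(dp_t/dp_\theta)^{1/2}-1$ satisfies $R_t=Y^T(t-\theta)+o(|t-\theta|)$ in $L_2(p_\theta)$, for a square integrable vector $Y$ with $p_\theta(YY^T)$ nonsingular.*

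**Theorem 2.** *Assume* (A2), (A4) *and* (A5). *There is a ball $U\subset W$ centered at $\theta$ with the following property. For each $r>0$ there are constants $q$ and $K$ such that the sets $C_n=\{t\in U:|t-\theta|\ge q\sqrt{(\log n)/n}\}$ satisfy*
$$P_{\theta,n}\{F_{x,n}(C_n)\ge n^{-r}\}\le Kn^{-r}\quad\text{for all }n.$$
*If $\theta$ has a uniformly consistent test against $W\setminus U$, then $U$ may be replaced by $W$ in the definition of $C_n$.*

*Proof.* We have $h^2(t,\theta)=p_\theta R_t^2=O(|t-\theta|^2)$. Hence (2) applies to $\{P_{t,n}\}$ at $\theta$, with $L=O(n^{k/2})$.

We use the classical truncated score test (see [6], Lemma 10.3). Put $f=Y\,1\{|Y|\le a\}$, with $a$ so large that $\Gamma=p_\theta(fY^T)$ is nonsingular. Since $f$ is bounded,
$$p_tf-p_\theta f=p_\theta[f(2R_t+R_t^2)]=2\Gamma(t-\theta)+o(|t-\theta|).$$
So $\|p_tf-p_\theta f\|_\infty\ge2\beta|t-\theta|$ on some ball $U$, for some $\beta>0$. Let $\psi_n$ be the indicator of the event
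$$\Big\|\frac1n\sum_{i=1}^nf(x_i)-p_\theta f\Big\|_\infty<\beta q\sqrt{(\log n)/n}.$$
By Hoeffding's inequality [7], the mean of $n$ independent variables with values in $[-a,a]$ differs from its expectation by $y$ or more with probability at most $2\exp(-ny^2/(2a^2))$. Therefore $P_{\theta,n}(1-\psi_n)$ and $P_{t,n}\psi_n$, $t\in C_n$, are at most $2kn^{-s}$, where $s=\beta^2q^2/(2a^2)$. Choose $q$ so that $s=k/2+r(k+4)/2$. With $\varepsilon=n^{-r}$, both terms of (2) are then $O(n^{-r})$.

For the last assertion, multiply $\psi_n$ by the tests of $\theta$ against $W\setminus U$ furnished by Lemma 2. The errors remain $O(n^{-s})$, now on the larger set, and (2) applies as before. ∎

*Remark 3.* Theorem 2 of [1] has the larger radius $q(\log n)/\sqrt n$. It is stated for all of $W$ without a testing condition inside $W$, although the argument given there separates $p_t$ from $p_\theta$ only near $\theta$. Some such condition is needed. Take $\Theta=W=(-10,10)$ with the uniform prior, and let $p_t$ be normal with mean $(\cos t,\sin t)$ and identity covariance. Then (A1)–(A5) hold, but the posterior always gives the same mass to a small interval about $0$ and to its translate by $2\pi$. Theorem 1 is not affected by this correction.
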